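\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\Id}{Id}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\eps}{\varepsilon}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\glow}{\underline{\gamma}}
\newcommand{\ghigh}{\overline{\gamma}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\newtheorem{thm}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{remark}{Remark}

\title{Tight Bounds on the Critical Step-Size of Stochastic Gradient Descent:\\ a Harris Criterion for the Noiseless Linear Model}
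\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under the noiseless linear model, the expected risk of single-pass, fixed step-size stochastic gradient descent vanishes below an explicit step-size $\gamma_2$ and explodes above it. Individual runs may keep converging beyond $\gamma_2$. For Gaussian features, in finite or infinite dimension, we determine how far beyond. We bound the gap from above and from below by one explicit function of the spectrum, taken with different constants. The upper bound holds for every covariance, and the lower bound under a capacity condition. As an application, we find a phase transition when the regularity $\alpha$ of the features crosses $1/2$. For a power-law spectrum of large multiplicity $D$, the relative gap is exactly zero if $\alpha<1/2$, it is $\exp(-\Theta(D^2))$ if $\alpha=1/2$, and it is of order $D^{-2\alpha/(2\alpha-1)}$ if $\alpha>1/2$. This is the counterpart, for stochastic gradient descent, of the Harris criterion for disordered systems.
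\end{abstract}

\section{Introduction}

Least-squares regression is the problem on which stochastic gradient descent is best understood. The picture is especially simple under the noiseless linear model, where the output is an exact linear function $Y=\langle\theta_*,X\rangle$ of a feature vector $X$ in a Hilbert space. Berthier, Bach and Gaillard~\cite{bbg} analyzed the single-pass algorithm with a small fixed step-size, called SGD below. They showed that its expected risk decays roughly as $n^{-1-\alpha}$, where $\alpha$ is the smaller of the regularity of $\theta_*$ and the regularity of $X$.

These results, like most of the theory, concern expectations, whereas a user observes one run. The distinction matters when one asks how large the step-size can be. In dimension one, with $X\sim\cN(0,1)$ and step-size $\gamma$, each iteration multiplies the error by $1-\gamma X^2$. The expected risk explodes as soon as $\gamma>2/3$. Yet almost every run converges as long as $\E\log|1-\gamma X^2|<0$, that is, up to $\gamma\approx2.42$.

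In general, the threshold $\gamma_2$ for the expected risk is found by linear algebra. The threshold for individual runs depends on the Lyapunov exponent of a product of non-commuting random operators, for which no usable formula is available. In infinite dimension, this exponent is never negative, so its sign cannot even certify convergence. This paper asks at which step-size the runs of SGD start to diverge, and when the expected risk predicts it correctly.

\textbf{Contributions.} We answer these questions for Gaussian features. In Section~\ref{sec:main}, we define an explicit function $\Delta$ of the spectrum of the covariance. If $\gamma>\gamma_2(1+C\Delta(1/C))$, almost every run diverges exponentially fast. If $\gamma_2\leq\gamma<\gamma_2(1+\Delta(C)/C)$ and a capacity condition holds, the rates of~\cite{bbg} remain valid in probability, although the expected risk explodes for $\gamma>\gamma_2$. The constants $C$ do not depend on the dimension.

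In Section~\ref{sec:harris}, we deduce a necessary and sufficient condition for the two thresholds to be \emph{equal} when the eigenvalues have large multiplicity. For power-law spectra, the condition is that the regularity of the features, in the sense of~\cite{bbg}, be smaller than $1/2$. We also find the order of the gap in the remaining cases. In Section~\ref{sec:rank}, we show that the relative gap is always at most of the order of the inverse squared effective rank. Section~\ref{sec:noise} extends both bounds to noisy outputs.

\textbf{Comparison to the existing literature on the stability of SGD.} For Gaussian inputs, the value of $\gamma_2$ goes back to the analysis of adaptive filters~\cite{horowitz,feuer}; see also~\cite{valeyre}. General distributions are treated in~\cite{defossez}, and mini-batches in infinite dimension in~\cite{velikanov,wang}. The last-iterate bounds~\cite{varre,derezinski} that followed~\cite{bbg} hold in expectation, below this threshold.

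It has long been known that single runs and averages can disagree~\cite{nascimento}. In machine learning, both mean-square stability~\cite{wu} and Lyapunov stability~\cite{chemnitz} have been proposed to explain which minima SGD can reach. Between the two thresholds, the iterates are heavy-tailed~\cite{gurbuz}. The two notions are expected to be close in most situations~\cite{meterez}, and high-dimensional limit theorems support this to leading order on bounded rescaled time intervals~\cite{paquette,collins}. To our knowledge, the Lyapunov threshold was explicit only in special cases such as isotropic features~\cite{gurbuz}, where the norm of the error is a product of i.i.d.\ scalars.

Our results parallel the theory of the disordered pinning model, in which one compares a ``quenched'' and an ``annealed'' critical point. In agreement with a criterion of Harris~\cite{harris}, these points coincide at weak disorder when the tail exponent of the model is below $1/2$ \cite{alexander,toninelli,lacoin}. They differ when it is above $1/2$ \cite{dglt,az} or equal to $1/2$ \cite{glt}. Berger and Lacoin~\cite{bergerlacoin} obtained the exact criterion for regularly varying tails. We borrow the general plan of these works: second moments in one direction, fractional moments on blocks in the other. The quadratic functional that we use is in the spirit of~\cite{carmona}, and the use of exponentially growing moments of order close to one is inspired by~\cite{junk}. The expected risk of SGD was interpreted as a partition function in~\cite{velikanov}.

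SGD is nevertheless not a pinning model. Its random operators have entries of both signs, which produces cancellations that change the size of the gap, and we allow spectra that are not regularly varying. Our proofs use no result on pinning. In particular, the changes of measure of~\cite{dglt,glt,bergerlacoin} are replaced by a convexity inequality in a Hilbert space (Proposition~\ref{prop:growth}).

\section{Linear regression}
\label{sec:main}

\subsection{Setting and main results}

Let $\cH$ be a separable Hilbert space, of finite or infinite dimension, and let $X\sim\cN(0,\Sigma)$. We assume that $\Sigma$ is injective, with eigenvalues $\lambda_1\geq\lambda_2\geq\dots>0$, and we normalize it so that $\Tr\Sigma=1$. We observe i.i.d.\ copies $(X_n,Y_n)$ of $(X,\langle\theta_*,X\rangle)$, where $\theta_*\neq0$. SGD starts from $\theta_0=0$ and iterates $\theta_n=\theta_{n-1}-\gamma(\langle\theta_{n-1},X_n\rangle-Y_n)X_n$. The error $e_n=\theta_n-\theta_*$ and the risk satisfy
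\begin{equation}
\label{eq:sgd}
e_n=e_{n-1}-\gamma\langle X_n,e_{n-1}\rangle X_n\,,\qquad\cR(\theta_n)=\tfrac12\langle e_n,\Sigma e_n\rangle\,.
\end{equation}
The \emph{mean-square threshold} $\gamma_2$ is the solution in $(0,1/\lambda_1)$ of
\[
\sum_i\frac{\gamma_2\lambda_i}{1-\gamma_2\lambda_i}=2\,.
\]
It lies in $[2/3,2)$. The sequence $\E[\cR(\theta_n)]$ is summable if $\gamma<\gamma_2$ and grows exponentially if $\gamma>\gamma_2$; see Eq.~\eqref{eq:drift}.

We describe individual runs by two critical step-sizes. Let $\glow$ be the largest number such that $\cR(\theta_n)\to0$ in probability for all $\gamma<\glow$ and all $\theta_*$. Let $\ghigh$ be the smallest number such that $\cR(\theta_n)$ grows exponentially almost surely (a.s.) for all $\gamma>\ghigh$ and all $\theta_*\neq0$. Then $\gamma_2\leq\glow\leq\ghigh$. Our estimates involve
\[
v=\Tr(\Sigma^2)\,,\qquad\psi(x)=\sum_i\min(\lambda_i,x)\,,\qquad\cI(x)=v\int_x^1\frac{\diff t}{\psi(t)^2}\,,
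\]
and the non-increasing function
\[
\Delta(s)=\inf\left\{\psi(x)\,:\,0<x\leq1,\ \cI(x)\leq s\right\},\qquad s>0\,.
\]
Thus $\Delta(s)$ is the value of $\psi$ at the point where $\cI$ reaches $s$, and $\Delta(s)=0$ if $\cI(0)\leq s$.

\begin{thm}[upper bound]
\label{thm:upper}
There is a universal constant $C$ such that, for every covariance $\Sigma$ and every step-size $\gamma>\gamma_2\left(1+C\Delta(1/C)\right)$,
\[
\liminf_{n\to\infty}\frac1n\log\cR(\theta_n)>0\qquad\text{a.s.}
\]
\end{thm}

For the converse, we need a capacity condition that is uniform over small scales.

\begin{thm}[lower bound]
\label{thm:lower}
Assume that there exist $a\geq1$, $\delta\in(0,1]$ and $\alpha\geq0$ such that
\begin{enumerate}[label=(\alph*),noitemsep]
\item\label{ass:cap} (uniform capacity) $\psi(tx)\leq a\,t^\delta\psi(x)$ for all $t\in(0,1]$ and all $x$ with $\cI(x)\geq1$, and
\item\label{ass:reg} (regularity) $\|\Sigma^{-\alpha/2}\theta_*\|<\infty$ and $\Tr(\Sigma^{1-\alpha})<\infty$.
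\end{enumerate}
There is a constant $C$, depending only on $a$ and $\delta$, such that if $\gamma_2\leq\gamma<\gamma_2\left(1+\Delta(C)/C\right)$, then
\begin{enumerate}[noitemsep]
\item (reconstruction error) \quad $\E\left[\|\theta_n-\theta_*\|\right]^2=O(n^{-\alpha})$,
\item (generalization error) \quad $\E\left[\cR(\theta_n)^{1/2}\right]^2=O(n^{-1-\alpha})$.
\end{enumerate}
\end{thm}

Assumption~\ref{ass:cap} holds for power-law spectra and for well-conditioned matrices, see Section~\ref{sec:appli}. Assumption~\ref{ass:reg} is the one made in~\cite{bbg} for Gaussian features, and the exponents are theirs. It always holds with $\alpha=0$. Under Assumption~\ref{ass:cap}, the two theorems therefore give
\begin{equation}
\label{eq:summary}
\frac1C\,\Delta(C)\ \leq\ \frac{\glow}{\gamma_2}-1\ \leq\ \frac{\ghigh}{\gamma_2}-1\ \leq\ C\,\Delta\Big(\frac1C\Big)\,.
\end{equation}

This formula compares two time scales. If $\gamma/\gamma_2-1$ is of order $\psi(x)$, the expected error needs about $1/x$ iterations to double. Over that many iterations, the squared error can accumulate a relative variance that is measured by $\cI(x)$. If $\cI(x)$ is small, the run follows its expectation and diverges. If $\cI(x)$ is large, the expectation is carried by rare events before it has had time to grow, and the typical run converges.

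\begin{remark}[rate of divergence]
Let $\gamma\leq2\gamma_2$. The proof shows that the limit inferior in Theorem~\ref{thm:upper} is at least $x/2$ whenever $\cI(x)\leq1/C$ and $C\psi(x)\leq\gamma/\gamma_2-1$. By Eq.~\eqref{eq:drift}, the expected risk grows at rate at most $2x$ when $\psi(x)\geq C(\gamma/\gamma_2-1)$.
\end{remark}

\begin{remark}[almost sure convergence]
If $\alpha\geq\delta$, the proof of Theorem~\ref{thm:lower} gives $\sum_n\E[\cR(\theta_n)^r]<\infty$ for some $r<1$, so that $\cR(\theta_n)\to0$ a.s. In finite dimension, the theorem applied to a basis of initial errors shows that the expected norm of the matrix product tends to zero. The top Lyapunov exponent is then negative by submultiplicativity.
\end{remark}

\subsection{Forecast vectors and proof strategy}

The risk is not a Markov chain, because its future depends on how the error is spread over the spectrum. We record the relevant information in the \emph{forecast vector} $w(e)=(w_j(e))_{j\geq0}$. Here $w_j(e)$ is the expectation of $\langle e_j,\Sigma e_j\rangle$ when~\eqref{eq:sgd} is started from $e_0=e$ with step-size $\gamma_2$. For $x>0$, we measure sequences in the Hilbert norm
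\[
|w|_x^2=\sum_{j\geq0}(1+x)^{-j}w_j^2\,.
\]
At step-size $\gamma_2$, one iteration applies the left shift $\sS$ to the forecast and adds a centered perturbation. The shift satisfies
\begin{equation}
\label{eq:shift}
|\sS w|_x^2=(1+x)\left(|w|_x^2-w_0^2\right),
\end{equation}
so it removes $w_0^2$ from the squared norm. The main part of the perturbation adds about $\cI(x)\,w_0^2$. The factor $v=\frac12\var\|X\|^2$ in $\cI$ comes from a cancellation: if $\gamma\|X\|^2$ were equal to $2$, each iteration would be a reflection.

When $\cI(x)$ is small, the shift dominates, and we use the forecast to correct a logarithmic Lyapunov function. This gives Theorem~\ref{thm:upper} (Appendix~\ref{app:upper}). When $\cI(x)$ is large, the perturbation dominates, even for powers of the norm that are close to $1$.

\begin{proposition}
\label{prop:growth}
There is a universal constant $C_0\geq1$ such that, if $1<p\leq2$, $\gamma_2\leq\gamma\leq2\gamma_2$ and $\cI(x)\geq C_p:=C_0/(p-1)^2$, then
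\[
\E\left[|w(e_{n+1})|_x^p\,\middle|\,e_n\right]\geq\left(1+\frac x4\right)|w(e_n)|_x^p\,.
\]
\end{proposition}

On the other hand, the norm of the forecast is dominated by a quadratic form of the error that is almost a supermartingale. Both facts can hold only if the forecast is small most of the time, with high probability. This leads to Theorem~\ref{thm:lower} (Appendix~\ref{app:lower}).

\section{Applications}
\label{sec:appli}

The results of this section are proved in Appendix~\ref{app:appli}.

\subsection{A Harris criterion}
\label{sec:harris}

Fix a covariance $\Sigma_0$ of unit trace, and let $\psi_0$ be the associated function. Let $X$ be the concatenation of $D$ independent vectors of law $\cN(0,\Sigma_0/D)$. Increasing $D$ reduces the fluctuations of SGD without changing the regularity of the features. One might expect the gap between the thresholds to shrink while remaining positive. This is not always so.

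\begin{thm}[Harris criterion]
\label{thm:harris}
Assume that $\Tr(\Sigma_0^{1-\beta})<\infty$ for some $\beta>0$.
\begin{enumerate}[noitemsep]
\item If $\int_0^1\psi_0(t)^{-2}\,\diff t<\infty$, then $\glow=\ghigh=\gamma_2$ for all sufficiently large $D$.
\item If $\int_0^1\psi_0(t)^{-2}\,\diff t=\infty$, then $\glow>\gamma_2$ for every $D\geq1$.
\end{enumerate}
\end{thm}

In the first case, the critical step-size of individual runs is known exactly. For power laws, Eq.~\eqref{eq:summary} also gives the size of the gap in the second case.

\begin{coro}
\label{coro:power}
Assume that the eigenvalues of $\Sigma_0$ are of order $i^{-\nu}$, with $\nu>1$, so that the regularity of the features is $\alpha_2=1-1/\nu$. Let $\gamma_c$ denote either $\glow$ or $\ghigh$. For large $D$,
\[
\frac{\gamma_c}{\gamma_2}-1=
\begin{cases}
0&\text{if }\alpha_2<1/2\,,\\
\exp\left(-\Theta(D^2)\right)&\text{if }\alpha_2=1/2\,,\\
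\Theta\left(D^{-2\alpha_2/(2\alpha_2-1)}\right)&\text{if }\alpha_2>1/2\,.
\end{cases}
\]
Moreover, if $D=1$ and $\lambda_i\propto i^{-\nu}$, then $\gamma_c=\gamma_2$ when $\nu$ is close enough to $1$, and $\gamma_c>\gamma_2$ when $\nu\geq2$.
\end{coro}

As an example, let $X\in L^2([0,1],\mathbb{R}^D)$ be a fractional Brownian path of Hurst index $H$. Then $\nu=2H+1$~\cite{bronski}. For large $D$, the mean-square threshold is exact if and only if the path is rougher than Brownian motion.

\subsection{Effective rank and finite dimension}
\label{sec:rank}

The number $1/v=(\Tr\Sigma)^2/\Tr(\Sigma^2)$ is a common notion of effective rank. It controls the error of the mean-square prediction for every covariance.

\begin{coro}
\label{coro:rank}
\begin{enumerate}[noitemsep]
\item There is a universal constant $C$ such that $\ghigh\leq\gamma_2(1+Cv^2)$ for every $\Sigma$.
\item Assume that $\dim\cH=d$ and $\lambda_d\geq c_0/d$. If $v$ is small enough in terms of $c_0$, then $\glow/\gamma_2-1$ and $\ghigh/\gamma_2-1$ are of order $v/d$, with constants that depend only on $c_0$.
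\end{enumerate}
\end{coro}

For isotropic features, $v=1/d$, so the first bound is attained up to a constant. For $\lambda_i\propto i^{-\nu}$, $i\leq d$, the relative gap is of order $d^{-2}$ if $0\leq\nu<1/2$, and of order $d^{2\nu-3}$ if $1/2<\nu<1$.

\section{Robustness to additive noise}
\label{sec:noise}

We now let $Y=\langle\theta_*,X\rangle+\varsigma Z$, where $Z\sim\cN(0,1)$ is independent of $X$. With $\cR(\theta)=\frac12\E[(Y-\langle\theta,X\rangle)^2]$, the quantity $\frac12\langle e_n,\Sigma e_n\rangle$ is now the excess risk.

\begin{thm}
\label{thm:noise}
Under the assumptions of Theorem~\ref{thm:upper}, the excess risk grows exponentially a.s. Under those of Theorem~\ref{thm:lower}, there is a constant $C'$, independent of $n$ and $\varsigma$, such that
\[
\E\left[\left(\cR(\theta_n)-\cR(\theta_*)\right)^{1/2}\right]^2\leq C'\left(\frac1{n^{1+\alpha}}+\varsigma^2\right).
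\]
\end{thm}

Thus Eq.~\eqref{eq:summary} also locates the step-size at which noisy SGD stops being bounded in probability. The proof is in Appendix~\ref{app:noise}.

\section{Conclusion and research directions}

We have located the critical step-size of individual runs of SGD relative to the mean-square threshold, in terms of the spectrum alone. The regularity of the features, which limits the rate of convergence in~\cite{bbg}, also decides whether the expected risk gives the exact stability condition.

Our bounds match only up to constants, which we have not tried to compute. In particular, the constant in the exponent of Corollary~\ref{coro:power} for $\alpha_2=1/2$ is not determined. Nor is the exact set of exponents $\nu$ for which the spectrum $i^{-\nu}$ has no gap. Finally, the proofs are restricted to Gaussian features and to one sample per iteration. What replaces the function $\cI$ for kernel features, large mini-batches or momentum?

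\begin{thebibliography}{99}
\small
\bibitem{alexander} K.~S. Alexander. The effect of disorder on polymer depinning transitions. \emph{Comm. Math. Phys.}, 279, 2008.
\bibitem{az} K.~S. Alexander and N.~Zygouras. Quenched and annealed critical points in polymer pinning models. \emph{Comm. Math. Phys.}, 291, 2009.
\bibitem{bergerlacoin} Q.~Berger and H.~Lacoin. Pinning on a defect line: characterization of marginal disorder relevance and sharp asymptotics for the critical point shift. \emph{J. Inst. Math. Jussieu}, 17, 2018.
\bibitem{bbg} R.~Berthier, F.~Bach, and P.~Gaillard. Tight nonparametric convergence rates for stochastic gradient descent under the noiseless linear model. In \emph{NeurIPS}, 2020.
\bibitem{bronski} J.~C. Bronski. Small ball constants and tight eigenvalue asymptotics for fractional Brownian motions. \emph{J. Theoret. Probab.}, 16, 2003.
\bibitem{carbery} A.~Carbery and J.~Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb{R}^n$. \emph{Math. Res. Lett.}, 8, 2001.
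\bibitem{carmona} P.~Carmona and Y.~Hu. Strong disorder implies strong localization for directed polymers in a random environment. \emph{ALEA}, 2, 2006.
\bibitem{chemnitz} D.~Chemnitz and M.~Engel. Characterizing dynamical stability of stochastic gradient descent in overparameterized learning. arXiv:2407.20209, 2024.
\bibitem{collins} E.~Collins-Woodfin, C.~Paquette, E.~Paquette, and I.~Seroussi. Hitting the high-dimensional notes: an ODE for SGD learning dynamics on GLMs and multi-index models. arXiv:2308.08977, 2023.
\bibitem{defossez} A.~D\'efossez and F.~Bach. Averaged least-mean-squares: bias-variance trade-offs and optimal sampling distributions. In \emph{AISTATS}, 2015.
\bibitem{derezinski} M.~Derezi\'nski and X.~Dong. How AI settled the complexity of the oldest SGD algorithm. arXiv:2606.29593, 2026.
\bibitem{dglt} B.~Derrida, G.~Giacomin, H.~Lacoin, and F.~L. Toninelli. Fractional moment bounds and disorder relevance for pinning models. \emph{Comm. Math. Phys.}, 287, 2009.
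\bibitem{feuer} A.~Feuer and E.~Weinstein. Convergence analysis of LMS filters with uncorrelated Gaussian data. \emph{IEEE Trans. Acoust. Speech Signal Process.}, 33, 1985.
\bibitem{glt} G.~Giacomin, H.~Lacoin, and F.~L. Toninelli. Marginal relevance of disorder for pinning models. \emph{Comm. Pure Appl. Math.}, 63, 2010.
\bibitem{gurbuz} M.~G\"urb\"uzbalaban, U.~\c{S}im\c{s}ekli, and L.~Zhu. The heavy-tail phenomenon in SGD. In \emph{ICML}, 2021.
\bibitem{harris} A.~B. Harris. Effect of random defects on the critical behaviour of Ising models. \emph{J. Phys. C}, 7, 1974.
\bibitem{horowitz} L.~L. Horowitz and K.~D. Senne. Performance advantage of complex LMS for controlling narrow-band adaptive arrays. \emph{IEEE Trans. Acoust. Speech Signal Process.}, 29, 1981.
\bibitem{janson} S.~Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.
\bibitem{junk} S.~Junk and H.~Lacoin. The tail distribution of the partition function for directed polymers in the weak disorder phase. arXiv:2405.04335, 2024.
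\bibitem{lacoin} H.~Lacoin. The martingale approach to disorder irrelevance for pinning models. \emph{Electron. Commun. Probab.}, 15, 2010.
\bibitem{meterez} A.~Meterez, P.~A. Nair, D.~Morwani, C.~Pehlevan, S.~Kakade, and A.~Damian. A defense of the quadratic model. arXiv:2607.21716, 2026.
\bibitem{nascimento} V.~H. Nascimento and A.~H. Sayed. On the learning mechanism of adaptive filters. \emph{IEEE Trans. Signal Process.}, 48, 2000.
\bibitem{paquette} C.~Paquette, K.~Lee, F.~Pedregosa, and E.~Paquette. SGD in the large: average-case analysis, asymptotics, and stepsize criticality. In \emph{COLT}, 2021.
\bibitem{toninelli} F.~L. Toninelli. A replica-coupling approach to disordered pinning models. \emph{Comm. Math. Phys.}, 280, 2008.
\bibitem{valeyre} S.~Valeyre. Critical step size of stochastic gradient descent for a linear neuron: an exact solution and the role of the input spectrum. arXiv:2611.30880, 2026.
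\bibitem{varre} A.~Varre, L.~Pillaud-Vivien, and N.~Flammarion. Last iterate convergence of SGD for least-squares in the interpolation regime. In \emph{NeurIPS}, 2021.
\bibitem{velikanov} M.~Velikanov, D.~Kuznedelev, and D.~Yarotsky. A view of mini-batch SGD via generating functions: conditions of convergence, phase transitions, benefit from negative momenta. In \emph{ICLR}, 2023.
\bibitem{wang} J.-N. Wang, Z.~Huang, K.~Li, Z.~Wang, and L.~Wu. Momentum in large-batch training: Polyak enlarges the critical batch size, Nesterov improves data efficiency. arXiv:2609.02728, 2026.
\bibitem{wu} L.~Wu, C.~Ma, and W.~E. How SGD selects the global minima in over-parameterized learning: a dynamical stability perspective. In \emph{NeurIPS}, 2018.
\end{thebibliography}

\newpage
\appendix

\section{Preliminary estimates}
\label{app:prelim}

The letters $c,C$ denote positive constants that may change from line to line. They are universal unless stated otherwise, and $\asymp$ denotes equality up to such constants. The function $\psi$ is concave and non-decreasing, with $\psi(0+)=0$ and $x\leq\psi(x)\leq1$ on $[0,1]$. Hence $\cI(x)\leq v(1/x-1)$, and
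\begin{equation}
\label{eq:small-x}
\cI(x)\geq1\quad\Longrightarrow\quad x\leq\min(v,1/2)\,.
\end{equation}

In Appendices~\ref{app:prelim}--\ref{app:lower}, we replace $X$ by $\gamma_2^{1/2}X$ and $\gamma$ by $\gamma/\gamma_2$, which leaves the iterates unchanged. The mean-square threshold becomes $1$, and we write $\gamma=1+\eps$. The $\lambda_i$ now denote the rescaled eigenvalues, while $v$, $\psi$ and $\cI$ keep their previous values. Thus $\sum_i\lambda_i^2\asymp v$ and $\sum_i\min(\lambda_i,x)\asymp\psi(x)$. We have $\lambda_i\leq2/3$, and we set
\[
q_i=\frac1{1-\lambda_i}\in[1,3]\,,\qquad\mu_i=2\lambda_i(1-\lambda_i)\asymp\lambda_i\,,\qquad\text{so that}\quad\mu_iq_i=2\lambda_i\,,\quad\sum_i\lambda_iq_i=2\,.
\]

Let $e(i)$ be the coordinates of $e\in\cH$ in the eigenbasis of $\Sigma$. We identify a bounded sequence $h=(h_i)$ with a diagonal operator, and write $h[e]=\sum_ih_ie(i)^2$ and $\langle\lambda,h\rangle=\sum_i\lambda_ih_i$. In one-step computations, $e\neq0$ is fixed and
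\[
\sigma^2=\lambda[e]\,,\qquad z=\langle X,e\rangle\,,\qquad e'=e-\gamma zX\,.
\]
A prime on a function of $e$ denotes its value at $e'$. Along a run, $\sigma_n^2=\lambda[e_n]$.

\subsection{Gaussian polynomials}

By a polynomial, we mean an element of the sum of the Wiener chaoses of $X$ of order at most $4$. We use two dimension-free facts. First, the $L^1$, $L^2$ and $L^4$ norms of a polynomial are equivalent~\cite[Chapter~5]{janson}. By Minkowski's inequality, this extends to polynomials with values in a Hilbert space. Second, a non-zero real polynomial $Q$ satisfies $\P(|Q|\leq t\,\E|Q|)\leq Ct^{1/4}$ for all $t>0$~\cite{carbery}.

\begin{lem}
\label{lem:poly}
Let $Q\geq0$ be a polynomial with mean $m>0$. Then
\begin{enumerate}[label=(\roman*),noitemsep]
\item $\E\log^2(Q/m)\leq C$,
\item $\E\log Q\geq\log m-C\min(1,\var Q/m^2)$,
\item $\var Q\leq Cm^{3/2}\left(\sqrt m-\E\sqrt Q\right)$.
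\end{enumerate}
\end{lem}

\begin{proof}
We may assume $m=1$. The small-ball estimate and Markov's inequality give (i). We have $Q-1-\log Q\leq C(Q-1)^2(1+|\log Q|)$. By Cauchy--Schwarz, (i) and the equivalence of norms, $-\E\log Q\leq C\var Q$. Together with (i), this proves (ii). Finally,
\[
\var Q\leq C(\E|Q-1|)^2\leq C\,\E(\sqrt Q-1)^2\,\E(\sqrt Q+1)^2\leq8C\left(1-\E\sqrt Q\right).\qedhere
\]
\end{proof}

\subsection{One iteration of SGD}

For every bounded sequence $h$,
\begin{equation}
\label{eq:increment}
h[e']-h[e]=-2\gamma z\langle X,he\rangle+\gamma^2z^2h[X]\,.
\end{equation}
By Wick's formula, $\E\,h[e']=(P_\gamma h)[e]$, where
\[
P_\gamma h=h-2\gamma\lambda h+\gamma^2Mh\,,\qquad(Mh)_i=\lambda_i\left(2\lambda_ih_i+\langle\lambda,h\rangle\right).
\]
We write $P=P_1$. Then $(Ph)_i=(1-\mu_i)h_i+\lambda_i\langle\lambda,h\rangle$, so $P$ preserves non-negativity and $Pq=q$. Moreover,
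\begin{equation}
\label{eq:Pgamma}
P_\gamma h-h=\gamma(Ph-h)+\gamma\eps Mh\,.
\end{equation}
For $x\geq0$, define
\[
q^x_i=\frac{2\lambda_i}{\mu_i+x}\leq q_i\,,\qquad W_x(e)=q^x[e]\,,\qquad\phi(x)=\langle\lambda,q-q^x\rangle=\sum_i\frac{\lambda_iq_i\,x}{\mu_i+x}\asymp\psi(x)\,.
\]
The form $W_x$ decreases with $x$, the function $\phi$ increases with $x$, and
\begin{equation}
\label{eq:W-sigma}
\tfrac x2\,W_x\leq\sigma^2\leq(\lambda_1+x)W_x\,.
\end{equation}
A direct computation gives $Pq^x=(1+x)q^x-\phi(x)\lambda$. With~\eqref{eq:Pgamma}, we obtain
\begin{equation}
\label{eq:drift}
\E W_x'=(1+\gamma x)W_x-\gamma\phi(x)\sigma^2+\gamma\eps\,(Mq^x)[e]\,,\qquad(2-\phi(x))\sigma^2\leq(Mq^x)[e]\leq6\sigma^2\,.
\end{equation}
If $\eps<0$, taking $x=0$ shows that $\sum_n\E\sigma_n^2<\infty$. If $\eps>0$, taking $x>0$ small shows that $\E\sigma_n^2$ grows exponentially.

\begin{lem}
\label{lem:var}
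Let $\gamma\geq1$ and let $h$ be a bounded sequence. Then
\begin{enumerate}[label=(\roman*),noitemsep]
\item $\var h[e']\leq C\gamma^4\left(\sigma^2\sum_i\lambda_ih_i^2e(i)^2+\sigma^4\langle\lambda,h\rangle^2+\sigma^4\sum_i\lambda_i^2h_i^2\right)$,
\item $\var q[e']\leq C\gamma^4(v+\eps^2)\sigma^4$,
\item $\var h[e']\geq4\sigma^4\sum_i\lambda_i^2h_i^2$ if $h\geq0$.
\end{enumerate}
\end{lem}

\begin{proof}
For (i), bound the second moments of both terms of~\eqref{eq:increment} by Cauchy--Schwarz and the equivalence of norms, using $\E\,h[X]^2=\langle\lambda,h\rangle^2+2\sum_i\lambda_i^2h_i^2$.

For (ii), the identity $q=1+\lambda q$ turns~\eqref{eq:increment} into
\[
q[e']-q[e]=\gamma z^2\left(\gamma q[X]-2\right)-2\gamma z\langle X,\lambda qe\rangle\,.
\]
We conclude in the same way, since $\E(\gamma q[X]-2)^2\leq4\eps^2+C\gamma^2v$ and $\E\langle X,\lambda qe\rangle^2\leq9\lambda_1^2\sigma^2\leq Cv\sigma^2$.

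For (iii), let $g=z/\sigma$, $g_i=X(i)/\sqrt{\lambda_i}$ and $c_i=\E[gg_i]$. The projection of $h[e']$ on the fourth chaos is $\gamma^2\sigma^2\sum_i\lambda_ih_iT_i$, where $T_i$ is the Wick product ${:}g^2g_i^2{:}$. By Wick's formula, $\E T_i^2=4+16c_i^2+4c_i^4\geq4$, and $\E[T_iT_j]=4c_i^2c_j^2\geq0$ for $i\neq j$.
\end{proof}

\subsection{Properties of the forecast vectors}

We have $w_j(e)=h^{(j)}[e]$ with $h^{(j)}=P^j\lambda\geq0$. Set $u_0=1$ and $u_{j+1}=\langle\lambda,h^{(j)}\rangle$, and decompose
\begin{equation}
\label{eq:decomp}
h^{(j)}=\tfrac12u_{j+1}\,q+\bar h^{(j)}\,,\qquad\text{so that}\quad\langle\lambda,\bar h^{(j)}\rangle=0\,.
\end{equation}
Fix $x\in(0,1/2]$ and write $|\cdot|=|\cdot|_x$. Define
\[
\bh_i=\big(h^{(j)}_i\big)_{j\geq0}\,,\qquad J=|u|^2\geq1\,,\qquad J_i=\big|\big(\bar h_i^{(j)}\big)_{j\geq0}\big|^2\,.
\]

\begin{lem}
\label{lem:forecast}
\begin{enumerate}[label=(\roman*),noitemsep]
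\item $vJ\asymp\cI(x)$.
\item $|\bh_i|\leq C\sqrt J\,q_i^x$, \ $|w|\leq C\sqrt J\,W_x$ \ and \ $W_x\leq\phi(x)\,x^{-1/2}\,|w|$.
\item $J_i\leq CJ$ and $\sum_i\lambda_iJ_i\leq Cv$.
\end{enumerate}
\end{lem}

\begin{proof}
Since $\sum_i\lambda_i^2/\mu_i=1$, Cauchy--Schwarz gives $\langle\lambda,h\rangle^2\leq\sum_i\mu_ih_i^2$. Hence $P$ is self-adjoint on $\ell^2$ with $0\preccurlyeq P\preccurlyeq\Id$. As $u_{j+1}=\langle\lambda,P^j\lambda\rangle$ and $u_1\leq\max_i\mu_i\leq u_0$, the sequence $u$ is non-increasing. For $t>0$, iterate $Pq^t=(1+t)q^t-\phi(t)\lambda$ and use $0\leq P^jq^t\leq q$. This gives the first identity below, and pairing it with $\lambda$ gives the second:
\begin{equation}
\label{eq:resolvent}
q^t=\phi(t)\sum_{j\geq0}(1+t)^{-j-1}h^{(j)}\,,\qquad\sum_{j\geq0}(1+t)^{-j}u_j=\frac2{\phi(t)}\,.
\end{equation}

(i) Taking $t=1/k$ and using monotonicity, we get $u_{k-1}\leq C/(k\psi(1/k))$. The function $s\mapsto s\psi(1/s)$ is non-decreasing, so
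\[
J\leq C\sum_{1\leq k\leq1/x}u_{k-1}^2\leq C+C\int_1^{1/x}\frac{\diff s}{s^2\psi(1/s)^2}\leq C\int_x^1\frac{\diff t}{\psi(t)^2}\,.
\]
Conversely, by~\eqref{eq:resolvent} and Hilbert's inequality $\sum_{j,k}a_ja_k/(j+k+1)\leq\pi\sum_ja_j^2$,
\[
\int_x^1\frac{4\,\diff t}{\phi(t)^2}=\sum_{j,k}u_ju_k\int_x^1\frac{\diff t}{(1+t)^{j+k}}\leq C\sum_{j,k}\frac{u_ju_k(1+x)^{-j-k}}{j+k+1}\leq CJ\,.
\]

(ii) By induction, $h_i^{(j)}=\lambda_i\sum_{k=0}^j(1-\mu_i)^ku_{j-k}$. The triangle inequality gives
\[
|\bh_i|\leq\lambda_i\,|u|\sum_{k\geq0}(1-\mu_i)^k(1+x)^{-k/2}\leq C\sqrt J\,q_i^x\,.
\]
The second bound follows because $w=\sum_ie(i)^2\bh_i$. The third follows from~\eqref{eq:resolvent} with $t=x$ and Cauchy--Schwarz.

(iii) The first bound follows from (ii) and~\eqref{eq:decomp}. Expanding the square and using $\mu q=2\lambda$,
\[
\sum_i\mu_i\big(\bar h_i^{(j)}\big)^2=\sum_i\mu_i\big(h_i^{(j)}\big)^2-u_{j+1}^2=\langle\lambda,P^{2j}(\Id-P)\lambda\rangle\,.
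\]
The sum of the right-hand side over $j\geq0$ is at most $\sum_i\lambda_i^2$.
\end{proof}

\section{Proof of Theorem \ref{thm:upper}}
\label{app:upper}

We use the following consequence of the strong law of large numbers for martingales. If a function $\Psi$ of the error satisfies $\E\Psi'\geq\Psi+b$ and $\var\Psi'\leq C$ at every state visited, then $\liminf_n\Psi(e_n)/n\geq b$ a.s.

\subsection{Very large step-sizes}

We first prove divergence for all $\gamma\geq\gamma_0$, where $\gamma_0\geq2$ is universal. Let $\Pi$ project on the first $k$ eigenvectors, with $k$ chosen so that $\Tr(\Pi\Sigma)\geq1/3$. Let $N=\|\Pi e\|^2$. A non-zero polynomial a.s.\ does not vanish, so $N>0$ a.s.\ from the first iteration on. Set $s=\gamma^2\sigma^2/N\geq\lambda_k$. Then
\[
\frac{N'}N=1-U+T\,,\qquad U=\frac{2\gamma z\langle X,\Pi e\rangle}N\,,\qquad T=\frac{\gamma^2z^2\|\Pi X\|^2}N\geq0\,,
\]
with $\|U\|_{L^2}\leq Cs/\gamma$, $\E T\geq s/3$ and $\|T\|_{L^2}\leq Cs$. For large $\gamma$, Lemma~\ref{lem:poly}(ii) gives
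\[
\E\log(N'/N)\geq\log(1+s/4)-C\min(1,s^2)\,.
\]
This is at least $c\min(1,s)$, unless $s$ lies in a universal compact subinterval of $(0,\infty)$.

In that interval, $\E\log(1+T)\geq c$ by the Paley--Zygmund inequality. The difference $\log(N'/N)-\log(1+T)$ is bounded in $L^2$ by Lemma~\ref{lem:poly}(i), and its absolute value is at most $2|U|$ when $|U|\leq1/2$. Its mean is therefore $O(1/\gamma)$.

In all cases, $\E\log(N'/N)\geq c\lambda_k$ when $\gamma\geq\gamma_0$. Lemma~\ref{lem:poly}(i) bounds the variance, so $N$ grows exponentially a.s. So does $\sigma^2\geq\lambda_kN$.

\subsection{Step-sizes below $\gamma_0$}

Let $\eta>0$ be a small universal constant, fixed at the end. The constants $C$ below do not depend on it. Assume $\gamma\leq\gamma_0$ and $\eps>\Delta(\eta)/\eta$. Then there is $x>0$ with $\cI(x)\leq\eta$ and $\psi(x)\leq\eta\eps$. In particular,
\[
x\leq C\eta\,,\qquad\phi(x)\leq\tfrac12\min(1,\eps)\,,\qquad v\leq vJ\leq C\eta\,,\qquad\lambda_1\leq C\sqrt\eta\,.
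\]
Write $W=W_x$ and $\rho=\sigma^2/W$, so that $\rho\leq C\sqrt\eta$ by~\eqref{eq:W-sigma}. By~\eqref{eq:drift}, $\E W'=(1+b)W$, where $b=b(e)$ satisfies
\begin{equation}
\label{eq:b}
x+\eps\rho\leq b\leq1\,.
\end{equation}

\paragraph{Variance of $W$.} The sequence $h=q-q^x$ satisfies $0\leq h\leq3$, $\langle\lambda,h\rangle=\phi(x)\leq\eps$ and $\lambda_ih_i^2\leq Cxq_i^x$. Lemma~\ref{lem:var}(i) and (ii), then~\eqref{eq:b}, give
\begin{equation}
\label{eq:varW}
\var W'\leq C(v+\eps^2)\sigma^4+Cx\sigma^2W\leq Cv\sigma^4+C\sqrt\eta\,bW^2\,.
\end{equation}
The term $v\sigma^4$ can be much larger than $bW^2$. We compensate it with the forecast.

\paragraph{The corrector.} Let $G=|w|^2$. We have $\E w'=\sS w+\zeta$ with $\zeta_j=\big((P_\gamma-P)h^{(j)}\big)[e]$. Since $P_\gamma-P=-2\eps\lambda+(\gamma^2-1)M$, Lemma~\ref{lem:forecast}(ii) gives $|\zeta|\leq C\eps\sqrt J\sigma^2$. It also gives $G\leq CJW^2$. By~\eqref{eq:shift} and~\eqref{eq:b},
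\[
|\E w'|^2\leq G-\sigma^4+CJbW^2\,.
\]
Next, use the decomposition~\eqref{eq:decomp}. Lemma~\ref{lem:var}(i), (ii) and Lemma~\ref{lem:forecast}(iii) give
\[
\E|w'-\E w'|^2\leq CJ(v+\eps^2)\sigma^4+C\sigma^2\sum_i\lambda_iJ_ie(i)^2\,.
\]
In the last sum, the indices with $\lambda_i<x$ contribute at most $CJxW$, because $\lambda_i\leq Cxq_i^x$ for them. For the other indices, set
\[
F=\sum_{\lambda_i\geq x}J_ie(i)^4\,,\qquad F_1=\sum_{\lambda_i\geq x}\lambda_iJ_ie(i)^4\,.
\]
By Cauchy--Schwarz and Lemma~\ref{lem:forecast}(iii), $\sigma^2\sum_{\lambda_i\geq x}\lambda_iJ_ie(i)^2\leq C\sqrt v\,(\sigma^4+F_1)$. Collecting the terms,
\begin{equation}
\label{eq:G}
\E G'\leq G-(1-C\sqrt\eta)\,\sigma^4+C\sqrt\eta\,F_1+CJbW^2\,.
\end{equation}

To control $F$, use $(s-t)^4\leq s^4-4s^3t+C(s^2t^2+t^4)$ and $\E[zX(i)]=\lambda_ie(i)$. This gives
\[
\E\,e'(i)^4\leq(1-4\lambda_i)e(i)^4+C\lambda_ie(i)^2\sigma^2+C\lambda_i^2\sigma^4\leq(1-\lambda_i)e(i)^4+C\lambda_i\sigma^4\,,
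\]
so $\E F'\leq F-F_1+Cv\sigma^4$. Also $F\leq CJW^2$, because $q_i^x\geq2/3$ when $\lambda_i\geq x$. For small $\eta$, adding~\eqref{eq:G} shows that $\Gamma=G+F$ satisfies
\begin{equation}
\label{eq:Gamma}
0\leq v\Gamma\leq C\eta W^2\,,\qquad v\,\E\Gamma'\leq v\Gamma-\tfrac12v\sigma^4+C\eta\,bW^2\,.
\end{equation}

\paragraph{The Lyapunov function.} Let $K$ be a large constant, and define
\[
V=W^2+Kv\Gamma\,,\qquad\Psi=3\log W-\log V\,.
\]
If $\eta$ is small in terms of $K$, then $W^2\leq V\leq2W^2$. By~\eqref{eq:varW} and~\eqref{eq:Gamma}, for $K$ large enough,
\[
\E V'\leq(1+b)^2V-\tfrac K4\,v\sigma^4+CK\sqrt\eta\,bW^2\,.
\]
We apply Jensen's inequality to $V'$, noting that $W^2\leq(1+b)^2V\leq8W^2$. We apply Lemma~\ref{lem:poly}(ii) and~\eqref{eq:varW} to $W'$. This gives
\begin{align*}
\E\log(V'/V)&\leq2\log(1+b)-\tfrac K{32}\,v\rho^2+CK\sqrt\eta\,b\,,\\
\E\log(W'/W)&\geq\log(1+b)-Cv\rho^2-C\sqrt\eta\,b\,.
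\end{align*}
We fix $K$ large, and then $\eta$ small. Since $\log(1+b)\geq b\log2$,
\[
\E\Psi'-\Psi\geq\log(1+b)-CK\sqrt\eta\,b\geq\frac b2\geq\frac x2\,.
\]
As $|\Psi-\log W|\leq\log2$, Lemma~\ref{lem:poly}(i) bounds $\var\Psi'$. Hence $\liminf_n\frac1n\log W(e_n)\geq x/2$ a.s. By~\eqref{eq:W-sigma}, the same holds for the risk. This proves the theorem with $C=1/\eta$. \qed

\section{Proof of Proposition \ref{prop:growth} and Theorem \ref{thm:lower}}
\label{app:lower}

\subsection{Proof of Proposition \ref{prop:growth}}

By~\eqref{eq:small-x}, $x\leq1/2$. By homogeneity, we may assume $|w|=1$, and then $\sigma^2=w_0\leq1$.

We first bound the mean. By~\eqref{eq:Pgamma} and $Mh^{(j)}\geq0$, we have $\E w'+\eps w\geq\gamma\sS w\geq0$ coordinate by coordinate. Therefore $|\E w'|\geq1+\gamma(|\sS w|-1)$. By~\eqref{eq:shift}, $|\sS w|\geq1+x/4-2\sigma^4$. Thus
\begin{equation}
\label{eq:mean-p}
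|\E w'|^p\geq1+p\left(|\E w'|-1\right)\geq1+\frac x4-8\sigma^4\,.
\end{equation}
If $|\E w'|\geq2$, Jensen's inequality concludes. We now assume $|\E w'|<2$.

Let $\xi=w'-\E w'$. By~\eqref{eq:decomp}, $|\bh_i|^2\geq\frac18|\sS u|^2-J_i\geq\frac18(J-1)-J_i$. Lemmas~\ref{lem:var}(iii) and~\ref{lem:forecast} give
\[
\E|\xi|^2\geq4\sigma^4\sum_i\lambda_i^2|\bh_i|^2\geq\left(c\,\cI(x)-C\right)\sigma^4\,.
\]
The vector $\xi$ is a polynomial. If $C_0$ is large, the Paley--Zygmund inequality therefore gives $\P(|\xi|\geq B\sigma^2)\geq c$, where $B=c\sqrt{\cI(x)}\geq2$.

The Hessian of $|\cdot|^p$ at a point $f\neq0$ is at least $p(p-1)|f|^{p-2}\Id$. Taylor's formula at $\E w'$ yields
\[
\E|w'|^p\geq|\E w'|^p+\frac{p(p-1)}2\,\E\left[\frac{|\xi|^2}{(2+|\xi|)^{2-p}}\right].
\]
The function $t\mapsto t^2/(2+t)^{2-p}$ is increasing, and its value at $B\sigma^2$ is at least $B\sigma^4/2$. With~\eqref{eq:mean-p},
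\[
\E|w'|^p\geq1+\frac x4+\left(c\,(p-1)\sqrt{\cI(x)}-8\right)\sigma^4\,.
\]
The last term is non-negative when $C_0$ is large enough. \qed

\subsection{A criterion for convergence}

In the rest of this appendix, constants may depend on $a$ and $\delta$. The $O(\cdot)$ terms may also depend on $\Sigma$, $\theta_*$ and $\alpha$. We set
\[
p=\frac2{2-\delta}\,,\qquad r=\frac2{2+\delta}\,,\qquad\text{so that}\quad1-\frac1p=\frac\delta2\,,\quad\frac12<r<1\,,\quad r(1+\delta)>1\,.
\]

\begin{proposition}
\label{prop:criterion}
There is $\kappa_0=\kappa_0(a,\delta)>0$ with the following property. Let $L$ be an integer, $y=1/L$ and $x\geq y$. Assume that $\cI(x)\geq C_p$, that $\psi(ty)\leq a\,t^\delta\psi(y)$ for all $t\leq1$, and that
\[
\kappa:=\frac{\psi(y)}{\psi(x)}+\psi(y)\sqrt{\frac{\cI(x)}{vx}}\left(\frac xy\right)^{\delta/2}\leq\kappa_0\,.
\]
If $0\leq\eps\leq\phi(y)/12$ and Assumption~\ref{ass:reg} holds, then $\E\sigma_n^{2r}=O(n^{-r(1+\alpha)})$ and $\E\|e_n\|^{2r}=O(n^{-r\alpha})$.
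\end{proposition}

\begin{proof}
We have $\gamma\leq2$, and~\eqref{eq:drift} gives
\begin{equation}
\label{eq:super}
\E W_t'\leq(1+2t)W_t-\tfrac12\phi(t)\sigma^2\qquad\text{for }t\in\{y,x\}\,.
\end{equation}
We cut time into blocks $B_j=\{jL,\dots,(j+1)L-1\}$, and set $U_j=\phi(y)\sum_{k\in B_j}\sigma_k^2$.

\emph{Step 1: one block.} We show that for any $\omega>0$, if $\kappa_0$ is small in terms of $\omega$ and $\delta$, then
\begin{equation}
\label{eq:block}
\E\,U_0^r\leq\omega\,W_y(e_0)^r\qquad\text{for every }e_0\in\cH\,.
\end{equation}
Assume $W_y(e_0)=1$. By~\eqref{eq:super}, $N_k=(1+2y)^{-k}W_y(e_k)$ is a non-negative supermartingale, and $\E U_0\leq C$. Note that $W_x(e_k)\leq W_y(e_k)\leq CN_k$ for $k\leq L$.

For $T\geq1$, let $\tau$ be the minimum of $L$ and of the first time at which $N_k>T$. Then $\P(\tau<L)\leq1/T$. To control the overshoot, consider the increasing function $f(s)=s^2+CT^{3/2}\sqrt s$. By Lemma~\ref{lem:poly}(iii), $\E f(Q)\leq f(\E Q)$ for every polynomial $Q\geq0$ with $\E Q\leq T$. Hence $f(N_{k\wedge\tau})$ is a supermartingale, and $\E N_\tau^2\leq CT^2$.

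Proposition~\ref{prop:growth}, optional stopping and Lemma~\ref{lem:forecast}(ii) now give
\[
\frac x4\,\E\sum_{k<\tau}|w(e_k)|_x^p\leq\E|w(e_\tau)|_x^p\leq CJ^{p/2}T^p\,.
\]
We sum~\eqref{eq:super} with $t=x$ up to time $\tau$, and then use Lemma~\ref{lem:forecast}(ii) and H\"older's inequality:
\begin{align*}
\tfrac12\phi(x)\,\E\sum_{k<\tau}\sigma_k^2&\leq1+2x\,\E\sum_{k<\tau}W_x(e_k)\\
&\leq1+2\phi(x)\sqrt x\,L^{1-1/p}\Big(\E\sum_{k<\tau}|w(e_k)|_x^p\Big)^{1/p}\leq1+CT\,\phi(x)\sqrt{J/x}\,(xL)^{\delta/2}\,.
\end{align*}
Since $J\asymp\cI(x)/v$, this gives $\E[U_0\mathbf{1}_{\tau=L}]\leq CT\kappa$. By H\"older's inequality again,
\[
\E\,U_0^r\leq(CT\kappa)^r+(\E U_0)^r\,\P(\tau<L)^{1-r}\leq(CT\kappa)^r+CT^{r-1}\,.
\]
We take $T$ large and then $\kappa_0$ small to obtain~\eqref{eq:block}.

\emph{Step 2: a renewal inequality.} Let $m_i=1-\gamma\lambda_i$, so that $m_i^2\leq1-2\lambda_i/3$. We have
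\[
e_n=m^ne_0+\sum_{k=1}^nm^{n-k}(e_k-me_{k-1})\,,
\]
and the sum is the terminal value of a martingale. A Hilbert-valued martingale $(S_k)$ with $S_0=0$ and predictable bracket $\langle S\rangle$ satisfies Lenglart's inequality $\E\|S_n\|^{2r}\leq C\,\E\langle S\rangle_n^r$. Indeed, stopping before the bracket exceeds $t$ gives $\P(\|S_n\|^2>t)\leq\P(\langle S\rangle_n>t)+\E\min(\langle S\rangle_n,t)/t$, and one integrates against $rt^{r-1}\diff t$. Since $\var(zX(i))\leq3\lambda_i\sigma^2$, we get for every bounded $h\geq0$
\begin{equation}
\label{eq:duhamel}
\E\,h[e_n]^r\leq2\,h[m^ne_0]^r+C\,\E\Big(\sum_{k<n}g_{n-1-k}\,\sigma_k^2\Big)^r\,,\qquad g_k=\sum_i\lambda_ih_im_i^{2k}\,.
\end{equation}

Take $h=q^y$ and let $b_j=\E\,W_y(e_{jL})^r$. By~\eqref{eq:super} and Jensen's inequality, $b_{j+1}\leq C\,\E\,W_y(e_n)^r$ for each $n\in B_j$. We average~\eqref{eq:duham el} over $n\in B_j$ and use the concavity of $s\mapsto s^r$:
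\[
b_{j+1}\leq C\,W_y(m^{jL}e_0)^r+C\,\E\Big(\sum_{l=0}^jK_l\,U_{j-l}\Big)^r\,,
\]
where $K_0=K_1=\frac y{\phi(y)}\sum_{k\geq0}g_k$, and $K_l=g_{(l-1)L}/\phi(y)$ for $l\geq2$.

We have $y\sum_kg_k\leq Cy\sum_iq_i^y\leq C\psi(y)$. Since $q^y\leq2L\lambda$, for $l\geq2$,
\[
g_{(l-1)L}\leq2L\sum_i\lambda_i^2\exp(-c\lambda_ilL)\leq\frac Cl\,\psi\Big(\frac yl\Big)\,.
\]
Thus $K_l\leq C(l+1)^{-1-\delta}$ for all $l$. The middle expression also shows that $K_l=O(l^{-1-\alpha})$, because $\sum_i\lambda_i^{1-\alpha}<\infty$.

By the Markov property and~\eqref{eq:block}, $\E U_j^r\leq\omega b_j$. The function $s\mapsto s^r$ is subadditive, and $r(1+\delta)>1$. We can therefore fix $\omega=\omega(a,\delta)$ so that
\begin{equation}
\label{eq:renewal}
b_{j+1}\leq f_j+\sum_{l=0}^j\pi_l\,b_{j-l}\,,\qquad f_j=C\,W_y(m^{jL}e_0)^r\,,\qquad\pi_l=C\omega K_l^r\,,\qquad\sum_l\pi_l\leq\frac12\,.
\end{equation}

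\emph{Step 3: polynomial decay.} Let $s=r(1+\alpha)$ and $s'=r(1+\max(\alpha,\delta))$, so that $s'\geq s$ and $s'>1$. We have $\pi_l=O(l^{-s'})$, and $f_j=O(j^{-s})$ by the regularity of $\theta_*$. We claim that if $j_0$ is large, then for all $j\geq0$,
\[
\sum_{l=0}^j\pi_l\,(j_0+j-l)^{-s}\leq\tfrac34\,(j_0+j+1)^{-s}\,.
\]
Define $\eta$ by $(1-\eta)^{-s}=5/4$. The terms with $l\leq\eta(j_0+j)$ contribute at most $\frac58(j_0+j)^{-s}$. The others contribute at most
\[
O\big((j_0+j)^{-s'}\big)\sum_{k=j_0}^{j_0+j}k^{-s}\leq O\big((j_0+j)^{-s}\big)\sum_{k\geq j_0}k^{-s'}\,,
\]
which proves the claim. Induction in~\eqref{eq:renewal} then gives $b_j=O(j^{-s})$. By~\eqref{eq:W-sigma} and~\eqref{eq:super}, $\E\sigma_n^{2r}\leq Cb_{\lfloor n/L\rfloor}=O(n^{-s})$.

Finally, take $h=1$ in~\eqref{eq:duhamel}. Now $g_k^r=O(k^{r-s'})$, and $\|m^ne_0\|^{2r}=O(n^{r-s})$. Using subadditivity and splitting the sum at $n/2$,
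\[
\E\|e_n\|^{2r}=O\Big(n^{r-s}+n^{r-s'}\sum_{k=1}^nk^{-s}+n^{-s}\sum_{k=1}^nk^{r-s'}\Big)=O\Big(n^{r-s}\sum_{k\geq1}k^{-s'}\Big)=O(n^{-r\alpha})\,.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

It remains to choose $x$ and $y$. We may assume $\Delta(2C_p)>0$, since the statement is otherwise empty for $C\geq2C_p$. Define $x_0<x_1$ by $\cI(x_0)=2C_p$ and $\cI(x_1)=C_p$. Then
\[
\int_{x_0}^{x_1}\frac{v\,\diff t}{\psi(t)^2}=C_p\geq\int_{x_0}^{x_1}C_p\,\delta\Big(\frac{x_0}t\Big)^\delta\frac{\diff t}t\,.
\]
At some point $x\in[x_0,x_1]$, the left integrand is at least the right one. At this point,
\[
\cI(x)\geq C_p\qquad\text{and}\qquad\frac{\psi(x)^2\,\cI(x)}{vx}\leq\frac2\delta\Big(\frac x{x_0}\Big)^\delta\,.
\]
For $y\leq x_0$, Assumption~\ref{ass:cap} applies both at $x$ and at $y$, and it gives
\[
\kappa\leq a\Big(\frac yx\Big)^\delta\left(1+\sqrt{\frac2\delta}\,\Big(\frac x{x_0}\Big)^{\delta/2}\Big(\frac xy\Big)^{\delta/2}\right)\leq C\Big(\frac y{x_0}\Big)^{\delta/2}\,.
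\]
So Proposition~\ref{prop:criterion} applies with some $y=1/L\geq c\,x_0$. By concavity, $\phi(y)\geq c\,\psi(x_0)=c\,\Delta(2C_p)$. The theorem follows from Jensen's inequality, since $r>1/2$. \qed

\section{Proof of Theorem \ref{thm:harris} and Corollaries \ref{coro:power} and \ref{coro:rank}}
\label{app:appli}

\paragraph{Theorem \ref{thm:harris}.} Let $v_0=\Tr(\Sigma_0^2)$. We have $v=v_0/D$, $\psi(x)=\psi_0(Dx)$, and $\psi_0=1$ on $[1,\infty)$. For $x\leq1/D$,
\begin{equation}
\label{eq:ID}
\cI(x)=\frac{v_0}{D^2}\left(D-1+\int_{Dx}^1\frac{\diff t}{\psi_0(t)^2}\right).
\end{equation}
In the first case, $\cI(0)\to0$ as $D\to\infty$. So $\Delta(1/C)=0$ for large $D$, and Theorem~\ref{thm:upper} concludes.

In the second case, fix $D$ and let $\delta=\min(\beta,1)/2$, so that $\psi(t)=O(t^{2\delta})$. Take $a=2$. As $\cI(0)=\infty$, we can fix $x$ with $\cI(x)\geq C_p$. Then $\kappa\to0$ as $y\to0$ in Proposition~\ref{prop:criterion}. The continuous function $\psi(t)/t^\delta$ tends to $0$ at $0$, so it attains its maximum on any interval $(0,y_0]$, at some point $y_1$. Let $y=1/\lceil1/y_1\rceil$, which lies in $[y_1/2,y_1]$. For $t\leq1$,
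\[
\psi(ty)\leq\psi(ty_1)\leq t^\delta\psi(y_1)\leq2t^\delta\psi(y)\,.
\]
For small $y_0$, the proposition applies with $\alpha=0$, and it gives $\glow>\gamma_2$. \qed

\paragraph{Corollary \ref{coro:power}.} Here constants depend on $\Sigma_0$. We have $\psi_0(t)\asymp t^{\alpha_2}$ on $[0,1]$, so the case $\alpha_2<1/2$ follows from Theorem~\ref{thm:harris}. By~\eqref{eq:small-x}, $\cI(x)\geq1$ forces $Dx\leq1$. Hence Assumption~\ref{ass:cap} holds with $\delta=\alpha_2$ and with $a$ independent of $D$.

Fix $s>0$ and let $D$ be large. By~\eqref{eq:ID}, the solution of $\cI(x)=s$ satisfies $\int_{Dx}^1t^{-2\alpha_2}\diff t\asymp sD^2$, and $\Delta(s)\asymp(Dx)^{\alpha_2}$. If $\alpha_2=1/2$, this gives $\log(1/\Delta(s))\asymp sD^2$. If $\alpha_2>1/2$, it gives $\Delta(s)\asymp(sD^2)^{-\alpha_2/(2\alpha_2-1)}$. We conclude with~\eqref{eq:summary}.

Now let $\lambda_i=\lambda_1i^{-\nu}$. The case $\nu\geq2$ follows from Theorem~\ref{thm:harris}. Assume $\nu\leq3/2$. We have $(\nu-1)/\nu\leq\lambda_1\leq\nu-1$. For $t\leq1$ and $k=\lceil t^{-1/\nu}\rceil$,
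\[
\psi(t)\geq\sum_{i\geq k}\lambda_i\geq k^{1-\nu}/\nu\geq t^{1/3}/3\,.
\]
Thus $\cI(0)\leq27v\leq27(\nu-1)$, and Theorem~\ref{thm:upper} gives $\ghigh=\gamma_2$ when $\nu$ is close to $1$. \qed

\paragraph{Corollary \ref{coro:rank}.} The eigenvalues larger than $2v$ have a sum of at most $1/2$, so $\psi(2v)\geq1/2$. By concavity, $\psi(t)\geq\min(1/2,t/(4v))$. Using also $\psi(t)\geq\psi(x)$ for $t\geq x$,
\[
\cI(x)\leq4v+v\int_0^\infty\frac{\diff t}{\max(\psi(x),t/(4v))^2}=4v+\frac{8v^2}{\psi(x)}\,.
\]
If $s\geq8v$, this gives $\Delta(s)\leq16v^2/s$. Otherwise, $\Delta(s)\leq1\leq64v^2/s^2$. The first claim follows from Theorem~\ref{thm:upper}.

For the second claim, $c_0\min(1,dt)\leq\psi(t)\leq\min(1,dt)$. Hence $\cI(1/d)\leq v/c_0^2$, and for $x<1/d$,
\[
\cI(x)-\cI(1/d)\asymp\frac vd\Big(\frac1{dx}-1\Big)\,,
\]
with constants depending on $c_0$. If $v<c_0^2$, then $\cI(x)\geq1$ forces $x\leq1/d$, so Assumption~\ref{ass:cap} holds with $\delta=1$ and $a=1/c_0$. For fixed $s$ and small $v$, we get $\Delta(s)\asymp v/(sd)$. We conclude with~\eqref{eq:summary}. \qed

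\section{Proof of Theorem \ref{thm:noise}}
\label{app:noise}

We use the decomposition of~\cite[Appendix~E]{bbg}. By linearity,
\[
e_n=\tilde e_n+\xi_n\,,\qquad\xi_n=\gamma\varsigma\sum_{k=1}^nZ_k\,e_n^{(k)}\,,
\]
where $\tilde e_n$ is the error of the noiseless run, and $e_n^{(k)}$ follows~\eqref{eq:sgd} from $e_k^{(k)}=X_k$. Given the features, $\xi_n$ is a centered Gaussian vector. Write $\|e\|_\Sigma^2=\langle e,\Sigma e\rangle$.

A real Gaussian variable with mean $1$ lies in $[-t,t]$ with probability at most $Ct$, whatever its variance. Projecting $e_n$ on $\tilde e_n$ for the norm $\|\cdot\|_\Sigma$, we get $\P(\|e_n\|_\Sigma\leq n^{-2}\|\tilde e_n\|_\Sigma)\leq Cn^{-2}$. The first claim follows from the Borel--Cantelli lemma and Theorem~\ref{thm:upper}.

For the second claim, we apply Jensen's inequality given the features, and then subadditivity:
\[
\E\|\xi_n\|_\Sigma^{2r}\leq(\gamma\varsigma)^{2r}\sum_{k=1}^n\E\|e_n^{(k)}\|_\Sigma^{2r}\leq(\gamma\varsigma)^{2r}\sum_{l\geq1}\E\|e_l^{(1)}\|_\Sigma^{2r}\,.
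\]
The last series concerns a noiseless run started from an independent copy of $X$. We average~\eqref{eq:renewal} over this starting point. In the notation of Step~2, $\E f_j\leq Cg_{jL}^r=O(j^{-r(1+\delta)})$, which is summable. Summing~\eqref{eq:renewal} over $j$ shows that $\sum_jb_j<\infty$, so the series converges. The term $\tilde e_n$ is bounded by Theorem~\ref{thm:lower}, and the triangle inequality concludes. \qed

\end{document}
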